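# Broadcast Projections onto Growing Convex Sets: A Cube-Root Law on Every Connected Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise can leave the convex sets held by a network of agents without a common point. In the broadcast projection algorithm of Cavalcante, Rogers, Jennings, and Yamada, each agent responds by raising the level that defines its set by an amount $\eta$ at every activation. We ask when the projections stop and how good the resulting estimate is. For sublevel sets of Lipschitz quasiconvex functions, a compact domain, and independent Poisson clocks, the projections stop in finite expected time near the minimax value. For small $\eta$, the worst-case expected error has exact order $(\eta H)^{1/3}$ on every connected undirected graph, where $H$ is the number of agents times the largest effective resistance. Under quadratic growth the order is $(\eta H)^{1/2}$, apart from a term caused by the clocks. For convex functions with unknown optimal value, no prescribed nondecreasing schedule shared by the agents beats the order $(H/T)^{1/3}$ in time $T\ge H$. An automatic rule attains $(H/T)^{1/2}$ with time-averaged estimates, which is optimal among all rules for choosing the levels. We apply the results to acoustic source localization.

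**Categories and Subject Descriptors:** G.1.6 [Mathematics of Computing]: Optimization—*Convex programming*

**General Terms:** Algorithms, Theory

**Keywords:** Inconsistent convex feasibility, broadcast gossip, effective resistance, minimax estimation

## 1. INTRODUCTION

Projection onto convex sets (POCS) is attractive in sensor networks because each agent can express its measurement as a simple set [2]. When noise makes these sets inconsistent, a common remedy is to enlarge them [4], but the required enlargement is unknown to the agents. Cavalcante et al. [1], following a synchronous scheme in [3], therefore let the sets grow while their asynchronous broadcast POCS algorithm runs. Their simulations indicate that slow growth improves the final estimate and that a longer communication range speeds up convergence. Their theorem requires a point common to the sets at all times, so it does not cover an inconsistent start. They also leave the automatic choice of the enlargement uninvestigated.

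The point that growing sets should select is known. Yu et al. [5] observe that dilated sets first meet at a minimax solution, and they search for the critical dilation by centralized bisection. Distributed minimax problems have been solved through epigraphs [6, 7], with asymptotic guarantees. Finite termination of projection methods is known for consistent problems with an interior point [8], and unknown target values in Polyak's method can be handled by restarts [9]. For sums of functions, the influence of the network is usually measured by the spectral gap [10]. Effective resistances have also been used to design gossip weights [11].

To our knowledge, none of these results determines the price of *passing through* the critical level at a positive speed. The sets keep growing after they first meet, and they may engulf the estimates before these reach the solution. Our contributions are the following:

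- We determine this price up to constant factors, for each connected graph and sufficiently slow growth. The constants do not depend on the graph or the dimension, and the network enters through its largest effective resistance.
- For convex functions, we show that accuracy $e$ takes time of order at least $H/e^3$ with a prescribed common nondecreasing schedule. Broadcasting one more scalar reduces the time to order $H/e^2$, which no choice of levels can improve.
- For the discs used in [1], when they have no common interior point, the mean square distance to the minimax estimate is $O(\sqrt\eta)$. This exponent is sharp in the worst case.

The main tool is a freezing lemma: once the network is nearly at rest, a comparable amount of further growth ends all projections. Its proof uses an earlier iterate as a comparison point, a device from last-iterate analysis [12]. We also use the dyadic argument familiar from restart schemes [13].

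Sect. 2 formulates the problem. Sect. 3 analyzes the growth rule of [1], Sect. 4 compares it with other rules, and Sect. 5 treats source localization.

## 2. PRELIMINARIES

We write $P_S$ for the projection onto a closed convex set $S$ and $d(\cdot,S)$ for the distance to it. The agents form a connected undirected simple graph with $N\ge2$ vertices. Agent $k$ has degree $n_k$, and $\ell:=1+\ln N$. For a list $z=(z_1,\dots,z_N)$ of scalars or vectors, let
$$Q(z):=\sum_{\text{edges }\{j,k\}}\|z_j-z_k\|^2 .$$

DEFINITION 1. *The effective resistance $R_{jk}$ is given by $1/R_{jk}=\min\{Q(\varphi)\mid\varphi\in\mathbb R^N,\ \varphi_j=1,\ \varphi_k=0\}$. We set $R:=\max_{j\ne k}R_{jk}$ and $H:=NR$.*

By truncation, the minimizing $\varphi$ takes values in $[0,1]$. Applying the definition coordinatewise, to the indicator of a vertex, and along a path gives
$$\|z_j-z_k\|^2\le R\,Q(z),\qquad 1/n_k\le R\le N-1 .\tag{1}$$
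In particular, $1\le H\le N^2$. See [14] for background.

Let $X\subset\mathbb R^M$ be a nonempty compact convex set known to all agents.

ASSUMPTION 1. *Agent $k$ knows a 1-Lipschitz function $f_k:\mathbb R^M\to[0,\infty)$ whose sublevel sets $D_k(c):=\{h\mid f_k(h)\le c\}$ are nonempty and convex for all $c\ge0$.*

For example, $f_k$ can be the distance to a convex set. Define
$$F:=\max_k f_k,\qquad c^\star:=\min_X F .$$
Thus $c^\star$ is the first level at which all sets meet in $X$.

ASSUMPTION 2. *For some $\alpha\in[0,1]$, $\rho>0$, and minimizer $h^\star\in X$,*
$$\|h-h^\star\|^2\le\rho\,(F(h)-c^\star)^\alpha\qquad(h\in X).$$

With $\alpha=0$ and $0^0:=1$, this only says that $X$ lies within distance $\sqrt\rho$ of $h^\star$, so it is no restriction. The case $\alpha=1$ is quadratic growth.

The agents have independent Poisson clocks of rate one, and $a_k(t)$ counts the ticks of agent $k$ in $[0,t]$.

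LEMMA 1. *Fix a nonempty group of agents and $\theta\in(0,1/2]$. Let $T_n$ be the first time at which each member has ticked $n$ times, and let $\sigma$ be an integrable stopping time. Then, with the maximum taken over the group,*
$$E\,T_n\le(1+\theta)n+\ell/\theta,\qquad E\max_k a_k(\sigma)\le(1+\theta)E\sigma+\ell/\theta .$$

PROOF. By Jensen's inequality, $e^{\theta ET_n}\le N(1-\theta)^{-n}$, and $-\ln(1-\theta)\le\theta+\theta^2$. For the second bound, the process $\theta^{-1}\ln\sum_k e^{\theta a_k(t)}$ dominates the maximum and starts below $\ell/\theta$. Since $\ln(1+x)\le x$, its drift is at most $(e^\theta-1)/\theta\le1+\theta$. □

## 3. THE ALGORITHM WITH GROWING SETS

### 3.1 Description and main result

Fix a step size $\mu\in(0,1]$ and a mixing parameter $\gamma\in(0,1)$. Throughout, $C$ denotes positive constants that depend only on $\mu$ and $\gamma$.

ALGORITHM 1. *(Broadcast POCS [1], with the mixing of [15].) Agent $k$ starts with an estimate $h_k\in X$. When agent $m$ ticks:*

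1. *It selects a level $c_m\ge0$.*
2. *It replaces $h_m$ by $h_m':=P_X\big(h_m+\mu(P_{D_m(c_m)}(h_m)-h_m)\big)$ and broadcasts $h_m'$.*
3. *Each neighbor $j$ replaces $h_j$ by $\gamma h_j+(1-\gamma)h_m'$.*

(NOTE: We have added $P_X$ to accommodate general sets. It has no effect on the discs of [1]; see Sect. 5.)

The *counter rule* of [1] is $c_k(t)=\eta a_k(t)$ with $\eta>0$. By convention, a tick uses the level held just before it. The *freezing time* $\tau$ is the first time at which
$$h_j(t)\in D_k(c_k(t))\quad\text{for all }j,k .$$

THEOREM 1. *(Error caused by growth.) Let Assumptions 1 and 2 hold, apply Algorithm 1 with the counter rule, and define*
$$\delta:=(\eta H\rho)^{1/(3-\alpha)},\qquad \zeta:=\sqrt{\eta c^\star\ell}+\eta(H+\ell)\ell .$$

*(a) (Freezing): $\eta E\tau\le c^\star+C(\delta+\zeta)$. After $\tau$ no projection moves an estimate, and all estimates converge almost surely to a common point $h_\infty$.*

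*(b) (Upper bound): $E\,F(h_\infty)-c^\star\le C(\delta+\zeta)$.*

*(c) (Lower bound on every graph): Given any connected graph and any $\eta,\alpha,\rho,c^\star$ with $\zeta\le\delta$, there is a problem in $\mathbb R^2$ with these parameters, convex piecewise linear $f_k$, and a common initial estimate, such that $E\,F(h_\infty)-c^\star\ge\delta/C$.*

**Remark 1.** *(On Theorem 1)*

1. If $\alpha<1$, then $\zeta\le\delta$ for all sufficiently small $\eta$. The worst-case error then has exact order $\delta$, which for $\alpha=0$ is $(\eta H\rho)^{1/3}$. For $\alpha=1$ the same conclusion holds if $c^\star\ell<H\rho$. The worst problem depends on $\eta$.
2. We have $H=2$ on the complete graph, $H=\Theta(N\log N)$ on the square grid, and $H=N(N-1)$ on the path. The spectral estimate $H\le2N/\lambda_2$, where $\lambda_2$ is the Laplacian gap, would give orders $N^2$ and $N^3$ in the last two cases.
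3. Adding edges cannot increase $H$, so a longer communication range cannot increase $\delta$.

### 3.2 Proof of freezing and of the upper bound

Write $\psi=(h_1,\dots,h_N)$. Given nonempty closed convex sets $S_k$, define the energy
$$U(z):=\sum_k n_k\,d(z_k,S_k)^2+Q(z).$$
Let $\psi^{(m)}$ be the result of a tick of agent $m$ that uses the set $S_m$, and put
$$\Delta(z):=\sum_m\big(\|\psi^{(m)}-z\|^2-\|\psi-z\|^2\big).$$
In the next lemma, the comparison point $z$ need be neither feasible nor in consensus.

LEMMA 2. *Let $X$ be any closed convex set and $\psi,z\in X^N$.*

*(a) $\Delta(z)\le-b_1U(\psi)+b_2U(z)$, where $b_1=(1-\gamma)\min\{\mu,\gamma\}/8$ and $b_2=4+1/\gamma$.*

*(b) $\Delta(z)\le Q(z)/\gamma$ if, for every $m$,*
$$\|h_m'-z_m\|^2\le\|h_m-z_m\|^2-\|h_m'-h_m\|^2 .\tag{2}$$
*Condition (2) holds whenever $z_m\in S_m$.*

PROOF. Put $\beta=1-\gamma$, $g_m=h_m-P_{S_m}(h_m)$, $s_m=h_m-h_m'$, $e_m=h_m-z_m$, and $e_m'=e_m-s_m$. Then $\|s_m\|\le\mu\|g_m\|$. The projection inequality gives $\langle g_m,e_m\rangle\ge\|g_m\|^2-\|g_m\|d(z_m,S_m)$. Since $P_X$ is nonexpansive and $\mu\le1$,
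$$\|e_m'\|^2-\|e_m\|^2\le-\mu\|g_m\|^2+2\mu\|g_m\|d(z_m,S_m)\le-\tfrac\mu2\|g_m\|^2+2d(z_m,S_m)^2 .\tag{3}$$
The first inequality proves (2) when $z_m\in S_m$.

For a neighbor $j$ of $m$, write $x_{mj}=h_m'-h_j$ and $z_{mj}=z_m-z_j$. A tick of $m$ changes $\|e_j\|^2$ by
$$\beta\big(\|e_m'+z_{mj}\|^2-\|e_j\|^2-\gamma\|x_{mj}\|^2\big).$$
Sums over ordered pairs of neighbors satisfy
$$\sum(\|e_m\|^2-\|e_j\|^2)=0,\qquad \sum2\langle e_m,z_{mj}\rangle=\sum\big(\langle h_m-h_j,z_{mj}\rangle-\|z_{mj}\|^2\big).$$
Therefore
$$\Delta(z)=\sum_m(1+\beta n_m)(\|e_m'\|^2-\|e_m\|^2)+\beta\sum_{(m,j)}\big(\langle x_{mj}-s_m,z_{mj}\rangle-\gamma\|x_{mj}\|^2\big).\tag{4}$$

Each term of the last sum is at most $\|s_m\|^2+(\frac14+\frac1{4\gamma})\|z_{mj}\|^2$. Together with (2), this proves (b).

The same term is also at most $-\frac\gamma8\|x_{mj}\|^2+\frac\mu4\|g_m\|^2+(1+\frac1{2\gamma})\|z_{mj}\|^2$. Because $\|x_{mj}\|^2\ge\frac12\|h_m-h_j\|^2-\mu^2\|g_m\|^2$, it is at most
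$$-\tfrac\gamma{16}\|h_m-h_j\|^2+\tfrac{3\mu}8\|g_m\|^2+\big(1+\tfrac1{2\gamma}\big)\|z_{mj}\|^2 .$$
Inserting this and (3) in (4) proves (a). □

Let $U_t$ be the energy for the sets $D_k(c_k(t))$, and define
$$u(t):=2\sqrt{R\,U_t(\psi(t))}.$$
By (1) and the Lipschitz property, for all $j,k$,
$$\|h_j-h_k\|\le u/2,\qquad d(h_j,D_k(c_k))\le u,\qquad f_k(h_j)\le c_k+u .\tag{5}$$

The drift of the bounded process $\|\psi(t)-z\|^2$ is $\Delta(z)$. For finite stopping times $\sigma\le\sigma'$ and $z\in X^N$ determined at time $\sigma$, Dynkin's formula thus gives
$$E\|\psi(\sigma')-z\|^2+b_1E\!\int_\sigma^{\sigma'}\!U_t(\psi(t))\,dt\le E\|\psi(\sigma)-z\|^2+b_2E\!\int_\sigma^{\sigma'}\!U_t(z)\,dt .\tag{6}$$
Suppose that $h\in X$ is determined at time $\sigma$ and lies in all the sets at that time. Then $z=(h,\dots,h)$ has zero energy from $\sigma$ on. By (6) and monotone convergence, the first time $\sigma_v\ge\sigma$ at which $u\le v$ satisfies
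$$E(\sigma_v-\sigma)\le\frac{4R}{b_1v^2}\,E\sum_j\|h_j(\sigma)-h\|^2 .\tag{7}$$

LEMMA 3. *(Freezing lemma.) If $\sigma$ is a finite stopping time and $u(\sigma)\le v$ for a constant $v>0$, then*
$$E(\tau-\sigma)_+\le C\big(v/\eta+(H+\ell)\ell\big).$$

PROOF. *Step 1: halving $u$.* Let $z=\psi(\sigma)$ and $h=h_1(\sigma)$. Let $\sigma'$ be the time at which every agent has ticked $\lceil v/\eta\rceil$ more times. By Lemma 1, $w:=E(\sigma'-\sigma)\le C(v/\eta+\ell)$.

The sets only grow, so $U_t(z)\le v^2/(4R)$ for $t\ge\sigma$. Hence (6) gives $E\|\psi(\sigma')-z\|^2\le b_2wv^2/(4R)$. By (5), $\sum_j\|z_j-h\|^2\le Nv^2/4=Hv^2/(4R)$. Consequently,
$$E\sum_j\|h_j(\sigma')-h\|^2\le(b_2w+H)\frac{v^2}{2R}.$$
Also by (5), $h$ lies in every set at time $\sigma'$. By (7), a further expected time of at most $8(b_2w+H)/b_1$ yields $u\le v/2$. One halving therefore costs at most $C(v/\eta+B)$ in expectation, where $B:=H+\ell$.

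*Step 2: repetition.* We repeat Step 1 until the bound on $u$ is at most $\epsilon:=\eta/(3\sqrt N)$. This takes at most $C(\ell+\ln_+(v/\eta))$ halvings. Now $\ln_+(v/\eta)\le v/(\eta B)+\ln B$ and $B\le2N^2$. Summing the geometric series, the total expected time is at most $C(v/\eta+B\ell)$.

*Step 3: termination.* Let $\sigma''$ be the time just reached, and now put $h=h_1(\sigma'')$ and $r(t)=\max_j\|h_j(t)-h\|$. By (5), $r(\sigma'')\le\epsilon/2$. At the next tick of any agent, $h$ is within distance $\epsilon$ of the set used. At all its later ticks, $h$ belongs to the set used, because $\epsilon\le\eta$.

Mixing does not increase $r$. By (3), each agent can therefore increase $r^2$ only once, and by at most $2\epsilon^2$. Thus $r(t)\le2\sqrt N\epsilon=2\eta/3$ for all $t\ge\sigma''$, and
$$f_k(h_j(t))\le f_k(h)+r(t)\le c_k(\sigma'')+\eta .$$
The network is frozen once each agent has ticked again, which takes expected time at most $C\ell$. □

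PROOF OF THEOREM 1(a), (b). Set $\theta=\min\{1/2,\sqrt{\eta\ell/c^\star}\}$, with $\theta=1/2$ if $c^\star=0$. Then
$$\theta c^\star+\eta\ell/\theta\le2\zeta .\tag{8}$$
Let $\sigma_0$ be the first time at which all levels are at least $c^\star$. By Lemma 1 and (8), every integrable stopping time $\sigma\ge\sigma_0$ satisfies
$$\eta E\sigma_0\le c^\star+C\zeta,\qquad E\max_kc_k(\sigma)\le c^\star+C\zeta+2\eta E(\sigma-\sigma_0).\tag{9}$$

Put $v=\delta\sqrt{32/b_1}$ and $v_i=2^iv$ for $i\ge0$. Let $t_i$ be the first time at or after $\sigma_0$ with $u\le v_i$, so that $t_{i+1}\le t_i$. From $\sigma_0$ on, $h^\star$ lies in every set. Since $X$ is bounded, $t_i=\sigma_0$ for all $i$ beyond a deterministic index, and (7) gives $Et_0<\infty$. Hence
$$\chi:=E\max_kc_k(t_0)-c^\star$$
is finite and nonnegative.

By (5), $F(h_j(t_{i+1}))\le\max_kc_k(t_0)+2v_i$. Assumption 2 and Jensen's inequality give
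$$E\|h_j(t_{i+1})-h^\star\|^2\le\rho(\chi+2v_i)^\alpha\le\rho v_i^\alpha(2+\chi/v).$$
Apply (7) between $t_{i+1}$ and $t_i$, and sum over $i$:
$$\eta E(t_0-\sigma_0)\le\frac{8\eta H\rho}{b_1v^{3-\alpha}}(2v+\chi)\le\frac{2v+\chi}4 .$$
Now (9) yields $\chi\le C\zeta+v+\chi/2$. Thus $\eta E(t_0-\sigma_0)\le C(\delta+\zeta)$, and Lemma 3 applied at $t_0$ gives
$$\eta E\big(\max\{\tau,t_0\}-\sigma_0\big)\le C(\delta+\zeta).$$
By (9), both $\eta E\tau$ and $E\max_kc_k(\tau)$ are at most $c^\star+C(\delta+\zeta)$.

At time $\tau$, the convex hull of the estimates lies in every set. From then on only mixing has any effect, so the hulls are nested. By (7), $u$ takes arbitrarily small values after $\tau$, so by (5) the hulls shrink to a point $h_\infty$. Finally, $F(h_\infty)\le\max_kc_k(\tau)$. □

### 3.3 Proof of the lower bound

We give two agents at maximal resistance sets with nearly parallel boundaries. The estimates can then make progress only while the levels are close to $c^\star$.

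EXAMPLE 1. *(Opposing wedges.)* Choose agents $p,q$ with $R_{pq}=R$. Given $c^\star\ge0$ and $0<2v\le L$, put $\lambda=2v/L$ and $X=[-4v,4v]\times[0,L]$. Define
$$f_p(x,y)=\max\Big\{0,\ c^\star+\frac{\lambda y-x}2,\ c^\star-\frac{\lambda y+x}6\Big\},\qquad f_q(x,y)=f_p(-x,y).$$
All other $f_k$ vanish, and every estimate starts at $h^0=(0,L)$.

Assumption 1 holds, and on $X$,
$$F(x,y)-c^\star=vy/L+|x|/2\le3v .\tag{10}$$
Thus $h^\star=0$ and $\|h\|\le(L/v)(F(h)-c^\star)$. It follows that Assumption 2 holds for each $\alpha\in[0,1]$ with $\rho=9L^2v^{-\alpha}$.

LEMMA 4. *In Example 1, let the levels be chosen by any rule depending only on the past. Let $\sigma\le\sigma'\le\infty$ be stopping times such that $p$ and $q$ use levels at most $c^\star-v$ up to $\sigma$, and at least $c^\star+v$ after $\sigma'$. Suppose that $E(\sigma'\wedge t-\sigma\wedge t)\le W$ and*
$$640\,v^2(1+W/H)\le\gamma L^2 .\tag{11}$$
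*Then the second coordinate of $\frac1N\sum_kE\,h_k(t)$ is at least $L/2$.*

PROOF. Let $\varphi$ attain the minimum in Definition 1 for the pair $p,q$, and put $z_k=(4v(2\varphi_k-1),L)$. Then $z_p$ and $z_q$ are the upper corners of $X$, and $Q(z)=64v^2/R$.

We claim that (2) holds at every level. It suffices to consider $p$, since $q$ is symmetric and the other projections are trivial. At level $c^\star-s$, the set of $p$ is the wedge
$$\{(x,y)\mid x\ge4s+|\lambda y-2s|\}.$$
If $s\le v$, this wedge contains $z_p$. If $s\ge v$, its axis of symmetry $y=Ls/v$ lies on or above the top edge of $X$. Projection onto the wedge is nonexpansive and commutes with reflection in this axis, so it cannot increase the distance to the axis. Hence it does not decrease the second coordinate of a point of $X$. Nor does it decrease the first, since translations to the right map the wedge into itself. After relaxation and clipping to $X$, we have $h_p\le h_p'\le z_p$ coordinatewise, which implies (2).

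This argument also shows that all estimates stay on the top edge up to $\sigma$. By Lemma 2(b),
$$E\|\psi(\sigma'\wedge t)-z\|^2\le64Nv^2+\frac{64v^2W}{\gamma R}.$$
After $\sigma'$, every set contains $h^0$. By Lemma 2(b) again, the mean square distance to $(h^0,\dots,h^0)$ does not increase between $\sigma'\wedge t$ and $t$. Since $\|z_k-h^0\|\le4v$,
$$\frac1N\sum_kE\|h_k(t)-h^0\|^2\le\frac{160}\gamma v^2\Big(1+\frac WH\Big)\le\frac{L^2}4 .$$
The Cauchy–Schwarz inequality completes the proof. □

PROOF OF THEOREM 1(c). Use Example 1 with $v=\kappa\delta$ and $L^2=\rho v^\alpha/9$, where $\kappa\in(0,1)$ is chosen below. Let $\sigma$ be the first time at which $\max\{c_p,c_q\}>c^\star-v$. Let $\sigma'$ be the first time at which $\min\{c_p,c_q\}\ge c^\star+v$. Lemma 1 gives
$$\eta E\sigma'\le(1+\theta)(c^\star+v+\eta)+\eta\ell/\theta,\qquad \eta E\sigma\ge(1-\theta)(c^\star-v)-\eta\ell/\theta .$$
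By (8) and $\zeta\le\delta$, we can take $W=C\delta/\eta$ for every $t$. Since $\eta H\le\zeta\le\delta$,
$$v^2(1+W/H)\le\frac{C\kappa^2\delta^3}{\eta H}=C\kappa^2\rho\delta^\alpha\le9C\kappa L^2 .$$
A small $\kappa$, depending only on $\mu$ and $\gamma$, ensures (11), and hence also $2v\le L$. Letting $t\to\infty$ in Lemma 4 and using (10), we obtain $EF(h_\infty)-c^\star\ge v/2$. □

## 4. PRESCRIBED AND AUTOMATIC LEVELS

We now show that a different prescribed schedule cannot remove the cube root, whereas feedback can. The following rule uses the epigraph formulation, as in [6, 7]. An agent raises its level when its constraint is violated and lowers it slightly after each broadcast.

ALGORITHM 2. *(Automatic levels.) Let the $f_k$ be convex, with epigraphs $K_k$, and fix $\varepsilon>0$. Agent $k$ stores $(h_k,w_k)$, with $w_k=0$ initially. When agent $m$ ticks:*

1. *It computes $(\tilde h,c_m)=P_{K_m}(h_m,w_m)$ and $h_m'=P_X(\tilde h)$.*
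2. *It broadcasts $(h_m',c_m)$ and stores $(h_m',c_m-\varepsilon)$.*
3. *Each neighbor $j$ stores $\gamma(h_j,w_j)+(1-\gamma)(h_m',c_m)$.*

Here $c_m\ge0$ and $\tilde h=P_{D_m(c_m)}(h_m)$. Algorithm 2 is therefore Algorithm 1 with $\mu=1$ and a particular rule for the levels.

At a horizon $T$, the agents output either their current estimates $h_k(T)$ or their time averages $\frac1T\int_0^Th_k(t)\,dt$. The *error* is the expected value of $F-c^\star$ at the outputs, averaged over the agents.

THEOREM 2. *(Choice of levels.) Fix a connected graph and $T\ge H$. Consider problems with convex $f_k$ that satisfy Assumptions 1 and 2 with $\alpha=0$ and $c^\star\le\sqrt\rho$.*

*(a) (Prescribed schedules): If all agents use a deterministic nondecreasing level $c(t)$ chosen independently of the problem, then some problem has error at least $\sqrt\rho\,(H/T)^{1/3}/C$ for either output.*

*(b) (Arbitrary rules): There is a problem on which every rule depending only on the past, even one that knows $c^\star$, has error at least $\sqrt\rho\,(H/T)^{1/2}/C$ for either output.*

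*(c) (Automatic levels): With $\varepsilon=\sqrt{\rho/(HT)}$, the time averages of Algorithm 2 have error at most $C\sqrt\rho\,(H/T)^{1/2}$ on every problem.*

PROOF. For (a) and (b), use Example 1 with $L=\sqrt\rho/3$. If (11) holds with a $W$ valid at time $T$, then Lemma 4 applies at all $t\le T$. By (10), either output then has error at least $v/2$.

(a) Put $v=\kappa\sqrt\rho\,(H/T)^{1/3}$. Let $W(c^\star)$ be the time in $[0,T]$ during which $|c(t)-c^\star|<v$. By Fubini's theorem, $\int_0^{\sqrt\rho}W(c^\star)\,dc^\star\le2vT$. Hence some admissible $c^\star$ has $W\le2vT/\sqrt\rho$. Take $\sigma=\inf\{t\mid c(t)>c^\star-v\}$ and $\sigma'=\inf\{t\mid c(t)\ge c^\star+v\}$. Then $v^2(1+W/H)\le3\kappa^2\rho$, so (11) holds for small $\kappa$.

(b) Take $c^\star=0$, $\sigma=0$, $\sigma'=\infty$, $W=T$, and $v=\kappa\sqrt{\rho H/T}$. Then $v^2(1+W/H)\le2\kappa^2\rho$, so (11) again holds for small $\kappa$.

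(c) Since $\max\{0,w_m\}\le c_m\le\max\{w_m,f_m(h_m)\}$, the stored levels remain in $[-\varepsilon,\max_XF]$. Let
$$V=\sum_k\big(\|h_k-h^\star\|^2+(w_k-c^\star)^2\big).$$
Apply Lemma 2(a) in $X\times\mathbb R$ with $S_k=K_k$ and $z_k=(h^\star,c^\star)$, so that $U(z)=0$. Subtracting $\varepsilon$ at a tick of $m$ changes $V$ by
$$-2\varepsilon(c_m-c^\star)+\varepsilon^2\le-2\varepsilon(w_m-c^\star)+\varepsilon^2 .$$

Define $u=2\sqrt{RU}$ from the energy of the stored pairs. As in (5), each pair $(h_j,w_j)$ is within $u$ of each $K_k$, and $|w_j-w_m|\le u/2$. Hence $F(h_j)\le w_j+\sqrt2u\le w_m+2u$ for all $j,m$. With $e:=\max_jF(h_j)-c^\star$, the drift of $V$ is therefore at most
$$-\frac{b_1u^2}{4R}-2\varepsilon N(e-2u)+N\varepsilon^2\le-2\varepsilon Ne+N\varepsilon^2\Big(1+\frac{16H}{b_1}\Big).$$
Integrating and using $V(0)\le2N\rho$, we obtain
$$\frac1T\int_0^TE\,e(t)\,dt\le\frac\rho{\varepsilon T}+C\varepsilon H\le C\sqrt{\rho H/T}.$$
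Convexity of $F$ completes the proof. □

**Remark 2.** *(On Theorem 2)*

1. For $T\ge H\ell^3$, the counter rule with $\eta=\sqrt\rho/T$ has $\zeta\le3\delta$. It freezes in expected time $O(T)$ with an error of at most the order in (a).
2. If $c^\star=0$ is known and $T\ge(H+\ell)\ell$, take $\eta=\sqrt{\rho H}/T^{3/2}$. The counter rule then freezes in expected time $O(T)$ with an error of at most the order in (b), without averaging.
3. The lower bounds concern Algorithm 1. They make no claim about other distributed methods, such as those with momentum.

## 5. COORDINATED ACOUSTIC SOURCE LOCALIZATION

In [1, 2], a sensor at $r_k\in\mathbb R^2$ records a noisy power $y_k$ from a source of known power $A$. The growing discs of [1] are the sublevel sets of
$$f_k=\max\{0,\phi_k\},\qquad \phi_k(h):=y_k-\frac A{\|h-r_k\|^2},\qquad \phi_k(r_k):=-\infty .$$
Let $X$ be the convex hull of the sensors and the initial estimates, and let $L_0$ be its diameter. A projection onto a disc moves a point toward the center, so $P_X$ has no effect.

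COROLLARY 1. *(a) Suppose that the discs $D_k(0)$ have no common interior point. Then $F$ has a unique minimizer $h^\star$ in $X$. If $\eta(H+\ell)\ell^2\le1$, the counter rule satisfies*
$$E\|h_\infty-h^\star\|^2\le C'\sqrt{\eta(H+\ell)},$$
*where $C'$ depends only on $\mu,\gamma,A,L_0$, and $\max_ky_k$.*

*(b) For every connected communication graph and $\eta\le1/H$, there are positions, readings, and initial estimates with $A=\max_ky_k=1$ and $L_0=2$ such that the discs have no common interior point and $E\|h_\infty-h^\star\|^2\ge\sqrt{\eta H}/C$.*

PROOF. (a) The hypothesis implies $F=\max_k\phi_k$. A minimizer $h^\star$ over $X$ also minimizes $F$ over $\mathbb R^2$, because $P_X$ increases no distance to a sensor. It lies in the convex hull of the sensors with $\phi_k(h^\star)=c^\star$, since otherwise a small move toward that hull would decrease $F$.

For each $h\in X$, one of these sensors therefore satisfies $\langle h-h^\star,h^\star-r_k\rangle\ge0$. For this sensor, $\|h-r_k\|^2\ge\|h^\star-r_k\|^2+\|h-h^\star\|^2$, so
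$$F(h)-c^\star\ge\phi_k(h)-\phi_k(h^\star)\ge A\|h-h^\star\|^2/L_0^4 .$$
The $f_k$ are Lipschitz with constant $\Lambda=2(\max_ky_k)^{3/2}/\sqrt A$, and $c^\star\le\max_ky_k$. Apply Theorem 1(b) to $f_k/\Lambda$ and $\eta/\Lambda$, with $\alpha=1$ and $\rho=\Lambda L_0^4/A$.

(b) Place agents $p,q$ with $R_{pq}=R$ at $(\pm1,0)$, with $y_p=y_q=1$. Their discs touch at $h^\star=0$. Place the other agents on the segment between them, with $y_k=1/4$. Start all estimates at $h^0=(0,L)$, where $L=\kappa(\eta H)^{1/4}\le1$. The discs of the other agents then contain $X$.

Let $z_p,z_q$ be the projections of $h^0$ onto $D_p(0),D_q(0)$. Set $z_k=\varphi_kz_p+(1-\varphi_k)z_q$, with $\varphi$ as in Lemma 4. Then $z_k\in D_k(0)\cap X$, $\|z_k-h^0\|\le L^2/2$, and $Q(z)\le L^4/R$.

Since $F(h^0)\le L^2$, every set contains $h^0$ once $p$ and $q$ have each ticked $\lceil L^2/\eta\rceil$ times. This takes expected time at most $2(L^2/\eta+1)$. Apply Lemma 2(b) with $z$ until that time, and with $(h^0,\dots,h^0)$ afterwards. For small $\kappa$,
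$$E\|h_\infty-h^0\|^2\le C\Big(L^4+\frac{L^6}{\eta H}\Big)\le C(\kappa^2+\kappa^4)L^2\le\frac{L^2}4 .$$
Hence $E\|h_\infty\|^2\ge L^2/4=\kappa^2\sqrt{\eta H}/4$. □

The point $h^\star$ minimizes the largest amount by which a recorded power exceeds the predicted one. It does not depend on the graph, the step size, or the mixing parameter. Corollary 1 measures the error in computing this estimate; its distance to the true source depends on the noise.

## 6. CONCLUSIONS

Growing sets turn broadcast POCS into an approximate minimax method whose projections end in finite time. For Lipschitz quasiconvex functions, a compact domain, and slow growth, its worst-case error has order $(\eta H)^{1/3}$ on every connected undirected network. For convex functions with unknown optimal value, the cube root persists under every prescribed common nondecreasing schedule. Levels that respond to constraint violations attain the order $(H/T)^{1/2}$ with time averaging, the best that any choice of levels allows.

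Our analysis uses symmetric links and equal clock rates, and Algorithm 2 is tuned with $\rho$, $H$, and $T$. Removing these requirements is left for future work.
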